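# Slope Scaling for Piecewise Linear Network Flow Problems: Termination, Iteration Bounds and PSPACE-Completeness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Slope scaling is a heuristic for piecewise linear network flow problems that repeatedly solves a linear flow problem and resets the cost of each used arc to its current average cost. For nondecreasing costs with nonnegative intercepts, we prove that it always stops if no cost function jumps at a positive flow. If the total flows are also integers, the number of iterations is polynomial in the number of arcs, the largest capacity and the spread of the fixed costs. Our main result is that a polynomial bound needs all four conditions: no jumps, integer flows, small capacities and small spread. When any one is dropped, the procedure, started from its standard slopes, can visit exponentially many solutions, and predicting its outcome is PSPACE-complete. This holds, for example, for single-commodity fixed-charge problems with capacities at most 9, and for multicommodity fixed-charge problems whose demands, capacities and costs are all in {0, 1, 2}. With staircase costs, it is PSPACE-complete to decide whether the procedure stops at all. Finally, any subexponential iteration limit can lose a factor proportional to the largest capacity, which is the worst possible for fixed charges and integer flows.

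**Keywords.** Multicommodity network flow, piecewise linear cost, fixed charge, slope scaling, finite termination, PSPACE-completeness.

## 1 Introduction

We work with the piecewise linear multicommodity network flow problem in the form used by Gendron and Gouveia [5]. A directed network $G=(N,A)$ has $m=|A|$ arcs with integer capacities $u_a$, the largest of which is $P\ge 2$. Each commodity has integer supplies and demands at the nodes. We write $X$ for the polytope of feasible multicommodity flows and $x_a$ for the total flow on arc $a$. The objective is to minimize $\sum_a g_a(x_a)$ over $X$. Each $g_a$ is nondecreasing, has $g_a(0)=0$, and is given between integer breakpoints $0=b_a^0<b_a^1<\dots\le u_a$ by

$$g_a(x)=c_a^s x+f_a^s,\qquad b_a^{s-1}<x\le b_a^s,$$

with $c_a^s,f_a^s\ge0$. A cost with one segment is a *fixed-charge cost*. We call $g_a$ *jump-free* if it is continuous on $(0,u_a]$. Fixed-charge and concave costs are jump-free, while the staircase costs that model vehicles or containers are not.

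A common source of feasible solutions is the *slope scaling* procedure of Kim and Pardalos [8, 9]. It was adapted to multicommodity network design in [3], and it provides the upper bounds of the Lagrangian method in [5]. Let $\sigma_a(x)=g_a(x)/x$ be the average cost. Given initial slopes $\bar c^{\,1}$, iteration $t$ computes an optimal extreme point $x^t$ of

$$\lambda_t=\min\Big\{\sum_{a\in A}\bar c^{\,t}_a x_a : x\in X\Big\} \tag{1}$$

and sets

$$\bar c_a^{\,t+1}=\begin{cases}\sigma_a(x_a^t),&\text{if }x_a^t>0,\\ \bar c_a^{\,t},&\text{if }x_a^t=0.\end{cases} \tag{2}$$

The procedure *stops* when $\bar c^{\,t+1}=\bar c^{\,t}$. The *standard start* is $\bar c^{\,1}_a=\sigma_a(u_a)$. In [5], this start is modified by penalizing the arcs that a Lagrangian solution does not use, and a run is ended when a solution repeats or after 50 iterations. This raises three questions: whether the procedure stops by itself, how long it takes, and what an iteration limit can lose.

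Successive linearization of concave network costs goes back to Yaged [17]. Lawphongpanich [10] interprets slope scaling as a form of Lagrangian relaxation, Nahapetyan and Pardalos [12] relate its solutions to network equilibria, and Zhang and Nicholson [18] study a parameterized version empirically. We know of no earlier bound on its worst-case number of iterations. The closest negative results concern fair cost-sharing games, where players who move one at a time can follow exponentially long improving sequences [1, 6]. Those results do not apply here. In slope scaling, all flows move simultaneously, they ignore their own effect on the average costs, and there is no order of moves to choose.

In this paper, we obtain the following results.

1. With jump-free costs, slope scaling stops from any start. If the total flows are integers, the number of iterations is polynomial in $m$, $P$ and the spread of the fixed costs (Theorem 1).
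2. If we allow a large spread, large capacities, jumps, or fractional multicommodity flows, keeping the other three conditions, then slope scaling from the standard start can take exponentially long. In each case, predicting its outcome is PSPACE-complete (Theorem 2).
3. On single-commodity fixed-charge instances, the cost of the best solution found from the standard start can drop by a factor $\Omega(P)$ after exponentially many iterations (Theorem 3).

The first result adapts the descent argument for successive linearization of a concave function, as used for reweighting heuristics [2, 11], to the treatment of zero flows in (2). The second is the main contribution. It places slope scaling alongside the simplex method with Dantzig's rule [4] and the $k$-means method [14], whose outputs are also PSPACE-complete to predict. Geometrically decreasing weights are a familiar way to direct signals in a system with a potential function [13, 15], and we borrow the request and acknowledgement protocol of asynchronous circuits. What is new is a way to amplify, store and feed back signals using only update (2).

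Section 2 proves the positive results. Section 3 builds circuit elements from facility location networks, and Section 4 assembles them to prove the negative results. Section 5 concludes.

## 2 Termination and Iteration Bounds

Section 2.1 analyzes jump-free costs through a potential function. Section 2.2 determines which costs can cause cycling in the single-commodity case.

### 2.1 Jump-Free Costs

We assume that some intercept is positive, since otherwise jump-free costs are linear. Let $f_{\min}$ be the smallest positive intercept and let $F=\sum_a\max_s f_a^s$. We call $\rho=F/f_{\min}$ the *spread*. Write $f_a(y)$ for the intercept of the segment that contains $y$, and define

$$H_a(r)=\int_r^{u_a}\frac{f_a(y)}{y}\,dy,\qquad E_a(r,x)=\big[\sigma_a(r)x-H_a(r)\big]-\big[\sigma_a(x)x-H_a(x)\big].$$

**Proposition 1** *Let $g_a$ be jump-free and let $r,x\in(0,u_a]$. Then $E_a(r,x)\ge0$. If $\sigma_a(r)\ne\sigma_a(x)$, the inequality is strict, and if in addition $r$ and $x$ are integers, then $E_a(r,x)\ge f_{\min}/(2P^2)$.*

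**Proof:** The function $\sigma_a$ is continuous and has derivative $-f_a(y)/y^2$ inside each segment. Hence $\sigma_a(r)-\sigma_a(x)=\int_r^x f_a(y)y^{-2}dy$, and

$$E_a(r,x)=\int_r^x f_a(y)\,\frac{x-y}{y^2}\,dy\ \ge 0,$$

whichever of $r$ and $x$ is larger. If $\sigma_a(r)\neq\sigma_a(x)$, then $f_a(y)\ge f_{\min}$ on some interval between $r$ and $x$. When $r$ and $x$ are integers, this interval can be taken of length one, and the integral of $|x-y|$ over it is at least $1/2$. ■

**Theorem 1** *Suppose that all costs are jump-free. Then slope scaling stops, for any initial slopes and any choice among optimal extreme points. If all total flows $x_a^t$ are integers, the number of iterations is at most $1+2\rho P^2\ln P$ from the standard start, and $O(m\rho P^3)$ from any start.*

**Proof:** 1) Consider the standard start. We have $\bar c_a^{\,t}=\sigma_a(r_a^t)$, where $r_a^t$ is the last positive flow on $a$ before iteration $t$, or $u_a$ if there is none. Let

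$$\Psi_t=\lambda_t-\sum_{a\in A}H_a(r_a^t).$$

Since $x^t$ is feasible at iteration $t+1$, we have $\lambda_{t+1}\le\sum_a\bar c_a^{\,t+1}x_a^t$. Therefore

$$\Psi_{t+1}\le\Psi_t-\sum_{a:\,x_a^t>0}E_a(r_a^t,x_a^t).$$

By Proposition 1, $\Psi_t$ decreases strictly whenever a slope changes. It is determined by $r^t$, which takes finitely many values because $X$ has finitely many extreme points. The procedure therefore stops.

Now let the flows be integers. Each decrease is at least $f_{\min}/(2P^2)$. No slope falls below its initial value, so $\lambda_t\ge\lambda_1=\Psi_1$, and thus $\Psi_t\ge\Psi_1-F\ln P$. This gives the first bound.

2) From an arbitrary start, at most $m$ iterations use some arc for the first time. The others form at most $m+1$ blocks of consecutive iterations. Within a block, the arcs not yet used have zero flow and constant slopes. The argument above then applies with the sum in $\Psi_t$ restricted to the remaining arcs, so every block is finite.

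With integer flows, each slope varies by at most $\max_s f_a^s$ within a block, so $\lambda_t$ varies by at most $FP$. The potential decreases by at most $FP+F\ln P\le2FP$, and the block has at most $1+4\rho P^3$ iterations. ■

The integrality assumption holds when there is one commodity. The bounds do not depend on the linear costs. The proof also covers the variant in which an arc with zero flow returns to a larger average cost that it had earlier, since this only increases $H_a$.

A large spread does not survive additive noise, which gives the following consequence.

**Proposition 2** *Consider a single-commodity fixed-charge instance whose fixed costs are independent random variables on $[0,1]$ with densities at most $\kappa$. The expected number of iterations from the standard start is $O(\kappa m^3P^2\ln^2P)$.*

**Proof:** Let $T$ be the number of iterations. We have $\rho\le m/f_{\min}$ and $\Pr[f_{\min}\le\epsilon]\le m\kappa\epsilon$. Theorem 1 gives $\Pr[T>k]\le 2\kappa m^2P^2\ln P/k$ for every integer $k\ge1$. Since the vectors $r^t$ are distinct, $T\le P^m$. It remains to sum over $k\le P^m$. ■

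### 2.2 Costs That Cause Cycling

**Proposition 3** *Let $\mathcal G$ be a family of cost functions that contains the linear ones. Slope scaling stops on every single-commodity instance with costs in $\mathcal G$ if and only if $g(q)/q$ is nonincreasing over the positive integers in the domain of $g$, for every $g\in\mathcal G$.*

**Proof:** 1) Suppose that the condition holds. Only integer flows occur, so we may replace each $g$ by its linear interpolation between consecutive integers. The new function is jump-free. Its intercept is zero on $[0,1]$ and is $q(q+1)(\sigma(q)-\sigma(q+1))\ge0$ on $[q,q+1]$. Theorem 1 applies.

2) Suppose that $\sigma(q)<\sigma(q+1)$ for some $g\in\mathcal G$. Send $q+1$ units over two parallel arcs. The first has cost $g$. The second has capacity 1 and a linear cost strictly between $\sigma(q)$ and $\sigma(q+1)$. The flow on the first arc alternates forever between $q$ and $q+1$. ■

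## 3 Circuits in Location Networks

We now show that slope scaling can operate a logic circuit. Section 3.1 describes networks on which it follows simple threshold rules. Sections 3.2 to 3.4 use these rules to build gates, latches, followers and timers. From here on, we use the standard start, and *time $t$* refers to the solution $x^t$.

### 3.1 Threshold Rules

A *location network* has one commodity, supplied by one source, and two kinds of demand nodes.

- A *facility* $i$ has demand $\beta_i\ge1$. It is fed by an arc from the source with cost $g_i$ and capacity $\beta_i+n_i$, where $n_i$ is at least the number of adjacent customers.
- A *customer* has demand 1. It is fed by arcs from two facilities, called its *owner* and its *target*. These arcs have capacity 1 and linear costs.

The *load* $z_i$ is the number of customers served through $i$, and the *price* at load $z$ is $\pi_i(z)=g_i(\beta_i+z)/(\beta_i+z)$, for $0\le z\le n_i$.

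Problem (1) separates by customer. A customer with owner $i$ and target $j$ is at its owner at time $t+1$ if

$$\pi_i(z_i^t)-\pi_j(z_j^t)<\theta, \tag{3}$$

and at its target if the reverse strict inequality holds. Here $\theta$ is the cost of the arc from $j$ minus the cost of the arc from $i$. Any $\theta$ is obtained by giving one of these arcs cost $|\theta|$ and the other cost 0. The standard start corresponds to $z_i^0=n_i$.

We use two types of facility.

- An *ordinary* facility has $g_i(x)=f_i$ for $x>0$. Unless stated otherwise, $n_i=8$.
- A *stepped* facility has $\beta_i=5$, $n_i=4$ and $g_i(x)=f_i\lceil x/8\rceil$. Its prices at loads $0,\dots,4$ are $f_i/5$, $f_i/6$, $f_i/7$, $f_i/8$ and $2f_i/9$, the last being the highest.

Let $\hat z_i=-1$ for a stepped facility with load 4, and $\hat z_i=z_i$ otherwise. For both types, the price is a strictly decreasing function of $\hat z_i$. Targets are always ordinary.

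Each customer is meant to follow one of two rules, which determine its next position from the current loads.

- A *plain customer with threshold $k$* goes to its owner if and only if $\hat z_i\ge k$.
- A *sensor with threshold $k$* goes to its owner if and only if $\hat z_i>k$, or $\hat z_i=k$ and $z_j\le1$.

Let $\delta_i$ be the smallest difference between two prices of $i$, and let $\omega_i$ be the largest.

**Proposition 4** *If $\omega_j<\delta_i$, each rule is realized, without ties, by all $\theta$ in an open interval. This interval has length at least $\delta_i-\omega_j$ for a plain customer and at least $\delta_j$ for a sensor.*

**Proof:** Order the pairs of loads by the left-hand side of (3). Since $\omega_j<\delta_i$, the order is lexicographic: first by decreasing $\hat z_i$, then by increasing $z_j$. Each rule selects an initial part of this order. For a plain customer, the boundary lies between two values of $\hat z_i$. For a sensor, it lies between $z_j=1$ and $z_j=2$. ■

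In our networks, the digraph with an arc from owner to target for each customer is acyclic. We can therefore assign integer *heights* $h(i)\ge0$ so that every owner is higher than its targets. Either of the following choices then satisfies Proposition 4 for all customers.

**Scaling by costs.** Take $\beta_i=1$ for ordinary facilities, and $f_i=72^{h(i)+2}$. Then $\delta_i\ge f_i/72\ge f_j$ and $\omega_j=8f_j/9$. The intervals have length at least 72, and we let $\theta$ be an integer nearest to the midpoint. All capacities are at most 9.

**Scaling by demands.** If all facilities are ordinary, take $f_i=1$ and $\beta_i=16^{1+h_{\max}-h(i)}$. Then
$$\delta_i\ge(\beta_i+8)^{-2}\ge \frac{4}{9\beta_i^2},\qquad \omega_j\le\frac{8}{\beta_j^2}\le\frac1{32\beta_i^2}.$$
We let $\theta$ be a dyadic rational with $|\theta|<1$ and $O(h_{\max}+1)$ bits.

### 3.2 Wires and Gates

A *wire* is a pair of plain customers with the same owner, the same target and consecutive thresholds. Its value is 1 if both are at the owner, 0 if both are at the target, and $\frac12$ otherwise. A wire of value $v$ thus adds $2-2v$ to the load of its target. A wire *switches* when it passes from one Boolean value to the other, spending at most one step at $\frac12$. We also say that it *rises* or *falls*. Customers that are not needed as inputs have dummy targets, which own no customers.

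A *gate* is an ordinary facility that is the target of at most two wires and owns four plain customers, with thresholds 2, 3, 4 and 5. The first two form its *lower* output wire and the last two its *upper* output wire. Let $o$ be the number of these four customers at the gate, and let $w$ be the load contributed by the input wires. The load is $o+w$, so

$$o^{t+1}=[\,o^t+w^t-1\,], \tag{4}$$

where $[\,\cdot\,]$ denotes truncation to the interval from 0 to 4.

If some input is 0, then $w\ge2$ and $o$ climbs to 4. If all inputs are 1, then $w=0$ and $o$ descends to 0. In either case we call the gate *forced*. Within four steps both outputs equal the NAND of the inputs, and we call the gate *settled*. It remains settled as long as it is forced to the same value. Each customer that arrives lowers the price enough to attract the next one, which is why two input customers can control four output customers.

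A gate with one input is an inverter. We build $\wedge$, $\vee$ and $\neg$ from gates in the usual way, and we copy signals with pairs of inverters.

**Proposition 5** *Consider a circuit of depth $d$ built in this way from a Boolean formula.*

*a) Suppose that some inputs are constant during a time interval and determine the output by gate-by-gate evaluation, with $0\wedge y=0$ and $1\vee y=1$ for any $y$. Then the output has that value from $4d$ steps after the start of the interval until its end. If the circuit is settled at the start, it has that value throughout.*

*b) Suppose that each input occurs once in the formula, the circuit is settled, and one input switches while the others keep Boolean values. Then the output either stays constant or switches once, later than the input and within $4d$ steps.*

**Proof:** Part a) follows from (4) by induction on the depth. For b), follow the path from the switching input to the output. A gate on this path whose other input is 0 does not move. At any other gate, $o$ is unchanged while the switching input equals $\frac12$. It then moves by one per step to the opposite extreme, so both outputs switch. ■

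A *delay line* of even length $\Delta$ is a chain of $\Delta$ inverters. It passes on a switch after at least $\Delta$ and at most $4\Delta$ steps.

### 3.3 Latches

Wires carry information only from higher to lower facilities, so a network of gates settles quickly. Long runs require feedback, which sensors provide.

A *probe* is an ordinary facility that owns no customers and is the target of one wire and one sensor. While the sensor is at the probe, the probe's load is at most 1 exactly when that wire has value 1. We say that the owner of the sensor *senses* the wire.

A *latch* is an ordinary facility with one input wire. It owns a sensor with threshold 2 and four plain customers with thresholds 3, 4, 5 and 6, which form a lower and an upper output wire. Let $s\in\{0,1\}$ indicate whether the sensor is at the latch. The latch is *clear* if $s=o=0$, and *set* if $s=1$ and $o=4$. It is *enabled* if its input wire is 0, and *disabled* if that wire is 1. To enable a latch by a signal, we connect the signal through an inverter.

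**Proposition 6**

*a) A clear latch stays clear unless it is enabled and its sensed wire is 1.*

*b) If both conditions hold and the latch remains enabled, its outputs rise and it is set within five steps. It then stays set, whatever the sensed wire does.*

*c) A latch that remains disabled becomes clear within five steps, from any state. If it is set when its input switches to 1, its outputs fall.*

**Proof:** The load is $w+s+o$, so $o^{t+1}=[\,o^t+w^t+s^t-2\,]$.

a) The load of a clear latch is $w\le2$. No plain customer arrives, and the sensor arrives only if $w=2$ and the sensed wire is 1.

b) Once the sensor has arrived, the load is $3+o$. The sensor stays, and $o$ increases by one per step up to 4.

c) With $w=0$, $o$ decreases at every step until it is 0. The load is then at most 1, so the sensor leaves. A set latch stays set when $w=1$. When $w=0$, its successive loads are 5, 4, 3 and 2, so $o$ decreases by exactly one per step. ■

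A latch and the owner of the wire that it senses must both be higher than the probe, but their own heights may be in either order.

### 3.4 Followers and Timers

A latch has to be cleared by a higher facility. A stepped facility can clear itself.

A *follower* is a stepped facility that owns four customers: a sensor with threshold 0, two plain customers with thresholds 1 and 2, and a sensor with threshold 3. Each sensor has its own probe, and the plain customers form the output wire. The load moves around the cycle

$$0\to1\to2\to3\to4\to0.$$

It waits at 0 until the first sensed wire is 1, and at 3 until the second sensed wire is 1. The other moves are immediate. The output rises between loads 1 and 3, and falls on the move from 4 to 0.

To make a follower copy a signal, feed the signal to an inverter $I$, and feed the lower wire of $I$ to an inverter $J$. The first sensor senses the upper wire of $J$, and the second senses the upper wire of $I$. If the signal is constant, the output reaches the same value within a constant number of steps, from any state. When the signal switches, (4) shows that the sensed wire that was 1 leaves this value before the other one reaches it. The output therefore switches exactly once. A follower is not the target of any customer, so its height is unrelated to that of the signal it copies.

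At time 1, every gate has $o=4$ and every latch is set. We use timers to hold the circuit at rest while it recovers from this state.

A *countdown* of length $R$ is an ordinary facility with no inputs, $\beta_i=1$ and $n_i=R+1$. It owns $R$ plain customers with thresholds $2,\dots,R+1$. All are present at time 1, and one leaves at each step. The wire formed by the two lowest thresholds is 1 until time $R-1$ and then falls. When scaling by costs, we multiply the fixed cost of a countdown by $(R+1)(R+2)$, so that Proposition 4 still applies.

A *chain timer* achieves a long delay with bounded capacities. It consists of gates $0,1,\dots,R$, with $R$ odd. Gate 0 has no input, and gate $k$ reads the lower wire of gate $k-1$. By (4), all gates have $o=4,3,2,1$ at times $1,2,3,4$. A gate then stays at $o=1$ as long as its predecessor does. Hence gate $k$ has $o=1$ until time $k+4$, after which it moves to 0 if $k$ is even and to 4 if $k$ is odd. The upper wire of gate $R$ is 0 from time 3 to time $R+5$, and then rises.

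Either timer, followed by one or two inverters, gives a signal that is 0 from a constant time onward for as long as we wish, and then rises permanently.

## 4 Worst-Case Behavior

Section 4.1 builds a location network that evaluates a quantified Boolean formula. Section 4.2 derives the main theorem, and Section 4.3 examines iteration limits.

### 4.1 Evaluating a Quantified Formula

Let $\Phi=Q_n\xi_n\cdots Q_1\xi_1\,\varphi(\xi_1,\dots,\xi_n)$, with $\varphi$ in conjunctive normal form. Deciding whether $\Phi$ is true is PSPACE-complete [16]. Let $\Phi_i=Q_i\xi_i\cdots Q_1\xi_1\,\varphi$, which is a function of $\xi_{i+1},\dots,\xi_n$.

The network has levels $0,\dots,n$. Level $i$ receives a signal $\mathrm{go}_i$ and produces signals $\mathrm{done}_i$ and $\mathrm{val}_i$. It evaluates $\Phi_i$ by calling level $i-1$ twice. Below, $\Rightarrow$ denotes a delay line, a line that ends at a latch enables that latch, and the name of a latch also denotes one of its outputs.

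**Level 0** contains a circuit for $\varphi$, of logarithmic depth $d$ including the gates that copy its inputs, together with

$$\mathrm{go}_0\Rightarrow\mathrm{mid}\Rightarrow\mathrm{done}_0,\qquad \mathrm{val}_0=\mathrm{mid}\wedge\varphi.$$

**Level $i\ge1$** contains its own chain

$$\mathrm{go}_i\Rightarrow L_1\Rightarrow L_2\Rightarrow\mathrm{mid}\Rightarrow L_3\Rightarrow L_4\Rightarrow\mathrm{done}_i .$$

Latches $L_1$ and $L_3$ sense $\mathrm{done}_{i-1}$, while $L_2$ and $L_4$ sense $\neg\mathrm{done}_{i-1}$. We set

$$\xi_i=L_2,\qquad \mathrm{go}_{i-1}=(\mathrm{go}_i\wedge\neg L_1)\vee(\mathrm{mid}\wedge\neg L_3). \tag{5}$$

Two more latches, $W_0$ and $W_1$, are enabled by $\mathrm{go}_i$. They sense $\mathrm{val}_{i-1}\wedge\neg\xi_i$ and $\mathrm{val}_{i-1}\wedge\xi_i$, respectively. We let $\mathrm{val}_i=W_0\vee W_1$ if $Q_i$ is existential, and $\mathrm{val}_i=W_0\wedge W_1$ if it is universal. Optionally, $\mathrm{go}_{i-1}$ is passed through a follower before it enters level $i-1$.

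Apart from $\varphi$, all these formulas have constant size. There is thus an absolute constant $\tau$ such that each one responds within $\tau$ steps, counting the copying gates before it and any latch or follower after it. The delay lines have length $10\tau$, except at level 0, where they have length $10\tau+4d$.

The signals $\mathrm{done}_{i-1}$ and $\mathrm{val}_{i-1}$ lead only to probes, so the owner–target digraph is acyclic. The number of facilities is linear in the size of $\Phi$.

We say that levels $0,\dots,i$ are *idle* if $\mathrm{go}_i=0$, all their latches are clear, all their followers have load 0, and all their gates outside the circuit for $\varphi$ are settled. Idle levels have all done and val signals equal to 0, and they stay idle while $\mathrm{go}_i=0$.

**Proposition 7** *Suppose that levels $0,\dots,i$ are idle when $\mathrm{go}_i$ rises. Suppose that $\mathrm{go}_i$ does not fall before $\mathrm{done}_i$ has risen, and that after falling it stays at 0 until the levels are idle again. Suppose also that $\xi_{i+1},\dots,\xi_n$ keep constant Boolean values from the rise of $\mathrm{go}_i$ until $\mathrm{done}_i$ falls. Then:*

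*a) The signal $\mathrm{done}_i$ rises and stays at 1 while $\mathrm{go}_i=1$. If $\mathrm{go}_i$ falls, then $\mathrm{done}_i$ falls later, and the levels are idle $\tau$ steps after that.*

*b) If $\Phi_i$ is false, $\mathrm{val}_i=0$ throughout. If $\Phi_i$ is true, $\mathrm{val}_i=1$ from $5\tau$ steps before $\mathrm{done}_i$ rises until $\mathrm{go}_i$ falls. In both cases, $\mathrm{val}_i=0$ from $5\tau$ steps before $\mathrm{done}_i$ falls.*

*c) Before $\mathrm{done}_i$ rises, $(\xi_1,\dots,\xi_i)$ takes all $2^i$ Boolean values.*

**Proof:** We use induction on $i$, together with Propositions 5 and 6.

At level 0, the circuit for $\varphi$ shows the correct value at least $10\tau$ steps before mid rises. It keeps that value until $\mathrm{done}_0$ falls. The signal $\mathrm{val}_0$ responds to mid within $\tau$ steps, whereas $\mathrm{done}_0$ takes at least $10\tau$ steps. All three statements follow.

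Now let $i\ge1$. Successive signals of the chain switch at least $10\tau$ steps apart, so Proposition 5b applies to (5) at each switch.

1) *The first call.* The rise of $\mathrm{go}_i$ makes $\mathrm{go}_{i-1}$ rise, with $\xi_i=0$. The signal $\mathrm{go}_{i-1}$ cannot fall before $L_1$ rises, and $L_1$ cannot rise before $\mathrm{done}_{i-1}$ does. By induction, $\mathrm{done}_{i-1}$ rises and remains at 1 until $L_1$ has been enabled and has risen. Then $\mathrm{go}_{i-1}$ falls.

Latch $L_2$ is enabled at least $10\tau$ steps after $L_1$ rises. By then, its sensed wire has responded to the rise of $\mathrm{done}_{i-1}$. Hence $L_2$ stays clear until $\mathrm{done}_{i-1}$ falls, and rises afterwards. In particular, $\xi_i=0$ for as long as the induction hypothesis requires.

2) *The second call.* The signal mid rises at least $10\tau$ steps after $L_2$. At that time, the lower levels are idle, $\xi_i=1$, and the wire sensed by $L_3$ has returned to 0. The argument of 1) applies with mid, $L_3$ and $L_4$ in place of $\mathrm{go}_i$, $L_1$ and $L_2$. Finally, $\mathrm{done}_i$ rises at least $10\tau$ steps after $L_4$. The two calls prove c).

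3) *The value.* We have $\mathrm{val}_{i-1}=0$ from $5\tau$ steps before $\xi_i$ rises until the second call begins. It is again 0 after the second call. By Proposition 5a, applied on overlapping intervals, the wire sensed by $W_b$ is 0 throughout unless $\Phi_{i-1}$ is true with $\xi_i=b$.

If $\Phi_{i-1}$ is true with $\xi_i=b$, then that wire is 1 and $W_b$ is enabled during the $4\tau$ steps before $L_{2b+1}$ rises. Thus $W_b$ is set in this case and stays clear otherwise. This proves the first two statements of b).

4) *The reset.* When $\mathrm{go}_i$ falls, the signals of the chain fall in order. Since $\mathrm{go}_i$ falls at least $10\tau$ steps before $L_1$, and mid at least $10\tau$ steps before $L_3$, both terms of (5) remain 0. The lower levels therefore stay idle. Latches $W_0$ and $W_1$ are cleared, and $\mathrm{val}_i=0$ within $2\tau$ steps. The signal $\mathrm{done}_i$ falls last, at least $10\tau$ steps after $L_4$. This completes a) and b). ■

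We drive $\mathrm{go}_n$ by a timer. While $\mathrm{go}_n=0$, the chain of level $n$ is cleared from any state. This forces $\mathrm{go}_{n-1}=0$, and so on down the levels. Each device needs a constant number of steps, so a timer of linear length makes all levels idle before $\mathrm{go}_n$ rises.

By Proposition 7, the network then passes through at least $2^n$ different solutions. It ends in a constant state in which $\mathrm{val}_n$ is the truth value of $\Phi$. We denote this network by $\mathcal N(\Phi)$.

### 4.2 Exponential Runs and PSPACE-Completeness

To define the decision problems, fix any polynomial-time rule for choosing an optimal extreme point in (1). The choice does not affect the lower bounds, because (1) has a unique optimum at every iteration of our instances.

**Theorem 2** *Consider slope scaling from the standard start on the following classes of instances:*

*a) one commodity, fixed-charge costs, and capacities at most 9;*

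*b) one commodity, fixed-charge costs, and every fixed cost equal to 0 or 1;*

*c) one commodity, integer data bounded by a fixed polynomial in $m$, and costs that are either fixed-charge or of the form $f\lceil x/8\rceil$ on $[0,9]$;*

*d) many commodities, each sending one unit from an origin to a destination, fixed-charge costs with both coefficients in $\{0,1\}$, and capacities at most 2.*

*Before any solution recurs, the procedure can visit $2^{\Omega(m)}$ different solutions in classes a), b) and c), and $2^{\Omega(\sqrt m)}$ in class d). In classes a), b) and d), it is PSPACE-complete to decide whether a given arc carries flow in the last solution. In class c), it is PSPACE-complete to decide whether the procedure stops.*

Class a) allows a large spread, class b) large capacities, class c) jumps, and class d) fractional flows. Each class satisfies the other three conditions under which Theorem 1 gives a bound polynomial in $m$.

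**Proof:** Extreme points and slopes have polynomial encoding length. The procedure can therefore be simulated in polynomial space, with an iteration counter to detect cycling. This proves membership in PSPACE.

In all the instances below, every arc with a nonlinear cost always carries positive flow. Thus $x^t$ determines $x^{t+1}$, and every solution that is ever visited appears before the first recurrence.

1) *Classes a) and b).* Build $\mathcal N(\Phi)$ with a chain timer and no followers. Scaling by costs gives an instance of class a), and scaling by demands gives one of class b). A customer of the wire $\mathrm{val}_n$ is at its owner in the last solution if and only if $\Phi$ is true. If $\varphi$ has constant size, then $m=O(n)$, and $2^n$ solutions are visited.

2) *Class c).* Build $\mathcal N(\Phi)$ with a countdown and with a follower between every two consecutive levels. No path of the owner–target digraph can enter a follower. A path therefore contains a constant number of facilities outside level 0 and $O(d+1)$ facilities inside it. Let $h(i)$ be the length of a longest path starting at $i$. Then $h_{\max}=O(\log m)$, so scaling by costs gives polynomially bounded integer data.

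Add one more follower, both of whose sensors sense copies of $\mathrm{val}_n$. If $\Phi$ is true, its load eventually cycles through $0,1,2,3,4$ forever. If $\Phi$ is false, its load comes to rest at 0 or 3, the whole network becomes constant, and the procedure stops. The number of solutions is bounded from below as in 1).

3) *Class d): linear equations.* Start from the instance of class b). For each customer $k$, let $y_k\in[0,1]$ be the share served by its owner. A *literal* is a variable or one minus a variable. Up to a constant, the objective at iteration $t+1$ is

$$\sum_i\frac{z_i}{\beta_i+z_i^t}+\sum_k|\theta_k|\,\ell_k, \tag{6}$$

where $\ell_k$ is a literal of $y_k$, and $z_i$ is a sum of at most eight literals.

We introduce auxiliary variables, each defined from earlier literals by an equation $2y=\ell+\ell'$ or $2y=\ell$. They automatically lie in $[0,1]$. Repeated averaging and halving gives variables $p_i=z_i/\beta_i$. Following the binary digits of $|\theta_k|$ gives variables $q_k=|\theta_k|\ell_k$. Each $p_i$ and $q_k$ needs $O(h_{\max}+1)$ equations.

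After rewriting $-2y$ as $(1-y)+(1-y)-2$, each equation says that a sum of three or four literals equals 2. List every equation twice. Order the occurrences of each variable cyclically, alternating between original and duplicate equations. Consecutive occurrences then belong to different equations of the list.

4) *Class d): the network.* We encode the equations as a multicommodity flow, in the spirit of Itai [7]. Each occurrence of a variable becomes a unit commodity with its own origin and destination, and with a positive and a negative route. The flow on the positive route is the value of the occurrence. Each route crosses a shared arc of a first layer and then a shared arc of a second layer. Private arcs of capacity 1 join these to each other, to the origin and to the destination.

- In the first layer, the positive route of an occurrence and the negative route of the next occurrence share an arc of capacity 1. The values cannot decrease around the cyclic order, so they are all equal.
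- In the second layer, an equation with $r$ literals has two arcs. The routes that carry its literals share one of capacity 2, and the opposite routes share one of capacity $r-2$. Together, these capacities enforce the equation.

A commodity that leaves a first-layer arc along the other route reaches a different equation, from which its destination is unreachable. Each commodity therefore has exactly its two routes, and $X$ is affinely isomorphic to the cube of the variables $y_k$.

For each $q_k$, put linear cost 1 on the first private arc of one of its positive routes. For each $p_i$, put fixed cost 1 on such an arc, raise its capacity to 2, and add a unit commodity from its tail to its head. This arc carries $1+z_i/\beta_i$. All other costs are 0. After update (2), the coefficient of $z_i$ in the objective is

$$\frac{1}{1+z_i^t/\beta_i}\cdot\frac1{\beta_i}=\frac1{\beta_i+z_i^t},$$

so the objective is (6) up to a constant.

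It remains to check the first iteration, where the coefficient of $z_i$ is $1/(2\beta_i)$. For a customer with owner $i$ and target $j$, inequality (3) holds at $(z_i,z_j)=(8,0)$. Hence

$$\theta>\frac1{\beta_i+8}-\frac1{\beta_j}\ge\Big(\frac23-\frac1{16}\Big)\frac1{\beta_i}>\frac1{2\beta_i}-\frac1{2\beta_j}.$$

Every customer therefore starts at its owner, as in class b), and the two runs coincide. The reduction is polynomial, and $m=O(n^2)$ when $\varphi$ has constant size. ■

The exponential runs do not depend on finely tuned costs.

**Proposition 8** *There is an absolute constant $\epsilon>0$ and a family of instances of class a) on which slope scaling takes $2^{\Omega(m)}$ iterations, even if each cost coefficient is multiplied by an arbitrary factor in $[1-\epsilon,1+\epsilon]$.*

**Proof:** Take $\varphi$ of constant size. List the facilities in a topological order that starts with the timer and continues with levels $n,\dots,0$. Place the probes of level $i$, and the gates that feed them, just after level $i-1$. Let $h$ be the position from the end of the list, and scale by costs.

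The heights of a latch and its probe now differ by a bounded amount. By Proposition 4, every comparison (3) has a margin of at least an absolute constant times the owner's fixed cost $f_i$. The three terms of (3) are $O(f_i)$. A sufficiently small relative perturbation therefore changes no comparison. ■

The proof for class a) uses only the fact that $1/x$ is strictly decreasing on $\{1,\dots,9\}$. With 72 replaced by another constant, it applies to any update $\bar c_a=c_a+f_a\psi(x_a)$ started at $x_a=u_a$, where $\psi$ is rational, positive and strictly decreasing on that set. This includes marginal-cost linearization when the derivative has these properties, as well as the regularized weights $1/(x+\epsilon)$ that appear in [2, 11].

### 4.3 The Effect of an Iteration Limit

For fixed-charge costs, the standard slopes underestimate the cost of every flow, and they underestimate the cost of an integer flow by a factor of at most $P$. With one commodity, $x^1$ is therefore within a factor $P$ of the optimum, and no iteration limit can lose more than that. This bound is tight up to a constant.

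**Theorem 3** *There is an absolute constant $\gamma>0$ such that the following holds for every sufficiently large $P$, for slope scaling from the standard start on single-commodity fixed-charge instances with capacities at most $P$.*

*a) For every $n$, there is an instance with $O(n+P)$ arcs on which each of the first $2^{n-1}$ solutions costs at least $\gamma P$ times as much as the last one.*

*b) Given an instance and a number $V>0$, it is PSPACE-hard to distinguish whether the last solution costs at most $V$ or every visited solution costs at least $\gamma PV$.*

**Proof:** Take $\mathcal N(\Phi)$ as in class a), and let $H$ be the sum of its cost coefficients. The signal $\mathrm{go}_n$ is 0 from a constant time until it rises. The latches $W_0$ and $W_1$ of level $n$ are therefore cleared in constant time, and $\mathrm{val}_n=0$ from a constant time until the evaluation begins.

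1) Add a latch $L$ that senses $\mathrm{val}_n$. Its input wire comes from a countdown of constant length, long enough that $L$ is enabled only after this initial period. Feed the upper wire of $L$ to an inverter $I$.

At times 1, 2 and 3, that wire has values $1$, $\frac12$ and $0$. Thus $I$ has $o=4,3,3,4$ at times 1 to 4, and its lower wire is never disturbed during initialization. This lower wire stays at 1 until $L$ is set, and then falls permanently. By Propositions 6 and 7, this happens if and only if $\Phi$ is true.

2) Let the target of this wire be a *hub*, an ordinary facility with demand 1, capacity $P$ and fixed cost $3H$. Add $P-3$ *private* facilities, each with no demand, capacity $P$ and fixed cost $2H$. For each of them, add a customer that is joined at zero cost to it and to the hub.

Give $I$, $L$ and the countdown fixed costs that are large enough absolute multiples of $H$ for Proposition 4 to apply. The costs of all arcs outside the private facilities then sum to at most $V=\gamma_0H$, for an absolute constant $\gamma_0$.

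3) At time 1, the $P-3$ new customers choose their private facilities, since $2H/P<3H/P$. They remain there while the wire into the hub is 1, since $2H<3H$. Each of these solutions costs at least $2H(P-3)$.

Once the wire falls, the price of the hub is at most $3H/2$. All the new customers move to the hub and stay there, since the private facilities retain slope $2H$. Every later solution costs at most $V$. This proves b) with $\gamma=1/\gamma_0$.

For a), let $\varphi$ be a tautology of constant size and let all quantifiers be universal. Then $\mathrm{val}_n$ remains 0 throughout the first call made by level $n$, which lasts at least $2^{n-1}$ steps. ■

## 5 Conclusions

We have analyzed the termination and the worst-case complexity of slope scaling for nondecreasing piecewise linear costs with nonnegative intercepts. The results can be summarized as follows.

- Termination is guaranteed by the absence of jumps at positive flows, and does not require concavity. An iteration limit is not needed for termination on concave instances such as those of [5], whereas staircase costs can cause cycling.
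- With jump-free costs and integer flows, the number of iterations is polynomial in the number of arcs, the largest capacity and the spread of the fixed costs.
- A large spread, large capacities, jumps and fractional multicommodity flows are each enough to make the outcome from the standard start PSPACE-complete to predict.

The lower bounds are worst-case statements about single runs from the standard start. They do not cover the Lagrangian starts of [5] or the long-term memory of [3], and it would be useful to know whether either device admits a better guarantee. Proposition 2 leaves open whether additive noise gives an expected number of iterations that is polynomial in $\log P$, or any polynomial bound for fractional multicommodity flows. Finally, we have not tried to minimize the constant 9, and the smallest capacity that permits exponential runs with one commodity remains to be found.
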